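# Sliced-Wasserstein Dependency versus Mutual Information: Gaussian Extremality and Feature Screening at the Shannon Limit

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how much sliced-Wasserstein dependency a given amount of mutual information can produce. For two standard normal variables with an arbitrary joint law, we show that the bivariate normal law is the unique maximizer, up to the sign of its correlation, when the order is $p=2$. It is not a maximizer for any other order. The known closed form of the sliced-Wasserstein correlation for normal pairs is therefore a sharp bound for every copula, once the correlation is replaced by Linfoot's coefficient. For standard normal vectors of any dimensions, we find the optimal linear bound. These inequalities yield a finite-sample tail bound for a rank version of the dependency. The resulting screening method costs $O(n\log(n)d)$ per slice and recovers all features of strength $\rho$ when $\log d\le(1-\epsilon)\frac n2\log\frac1{1-\rho^2}$. No method can do so uniformly once $1-\epsilon$ is replaced by $1+\epsilon$.

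**KEYWORDS:** Bahadur efficiency; Normal scores; Optimal transport; Sure screening; Transport-entropy inequality

## 1. Introduction

Marginal screening ranks a large number of features by their dependence on a response and discards the weak ones (Fan and Lv 2008). Model-free versions use a measure that vanishes only under independence, such as the distance correlation (Li, Zhong, and Zhu 2012). Li, Yu, and Meng (2023) obtained a nearly linear-time measure of this kind, the sliced-Wasserstein dependency (SWD), by substituting the sliced-Wasserstein distance for the Kullback–Leibler divergence in the definition of the mutual information $I$. They also computed its normalized version, the sliced-Wasserstein correlation (SWC), for bivariate normal laws.

This substitution raises a question: *for a given mutual information, how large can the SWD be, and which joint law makes it largest?* The question matters for screening. An independent sample of size $n$ imitates a law of mutual information $I$ with probability roughly $e^{-nI}$. The laws that produce the most SWD per unit of information thus govern the largest score among the noise features.

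Existing inequalities give partial answers for standard normal marginals. Talagrand (1996) implies $\mathrm{SWD}_2^2\le I$. The conditional inequality of Bai, Wu, and Özgür (2020, Theorem 2.3) improves this to $1-e^{-I}$. Their inequality is sharp if only one variable is transported, but as a bound on $\mathrm{SWD}_2^2$ it turns out to be four times too large for small $I$. For the unsliced distance, and with no constraint on $I$, Schrott (2026) and Ansari (2026) recently proved that the diagonal couplings are farthest from independence, for normal and uniform marginals respectively. This settled questions raised by Mordant and Segers (2022) and Catalano and Lavenant (2025).

We solve the problem for $p=2$ and standard normal marginals at every level of information, both with and without slicing. The bivariate case of Schrott's bound is the endpoint $I=\infty$. Our main tool expresses the mutual information as an angle, and shows that this angle can be divided arbitrarily between the two variables when they are transported to independence. We then choose a different division for each slice.

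Applied in dimension $n$, the same tool controls the null tail of the SWD computed from normal scores. The screening guarantees of Li, Yu, and Meng (2023) allow $\log d$ to grow like a power of $n$ smaller than one. For the normal-score statistic we reach $\log d$ proportional to $n$, with the optimal constant and without moment conditions.

Section 2 fixes notation. Section 3 presents the inequalities, Section 4 applies them to screening, and Section 5 concludes. Proofs are given in the Appendix.

## 2. Preliminaries

### 2.1. Sliced-Wasserstein Dependency

Let $W_p$ be the $p$-Wasserstein distance, with random vectors standing for their laws, and let $\mathcal N_m$ be the standard normal law on $\mathbb R^m$. For $\mathbf x\in\mathbb R^{d_x}$ and $\mathbf y\in\mathbb R^{d_y}$, let $\tilde{\mathbf x}$ be a copy of $\mathbf x$ that is independent of $\mathbf y$. Following Li, Yu, and Meng (2023), put

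$$\mathrm{SWD}_p^p(\mathbf x,\mathbf y)=\int W_p^p\big(\langle \boldsymbol u,(\mathbf x,\mathbf y)\rangle,\langle \boldsymbol u,(\tilde{\mathbf x},\mathbf y)\rangle\big)\,d\boldsymbol u,\qquad \mathrm{SWC}_p(\mathbf x,\mathbf y)=\frac{\mathrm{SWD}_p(\mathbf x,\mathbf y)}{\sqrt{\mathrm{SWD}_p(\mathbf x,\mathbf x)\,\mathrm{SWD}_p(\mathbf y,\mathbf y)}},$$

where $d\boldsymbol u$ is the uniform probability measure on the unit sphere.

### 2.2. Mutual Information

We write $I(\mathbf x;\mathbf y)\in[0,\infty]$ for the mutual information in nats. A bivariate normal pair with correlation $\rho$ has mutual information $\mathcal I(\rho)=-\frac12\log(1-\rho^2)$. Inverting this formula gives the coefficient of Linfoot (1957), which is defined for any pair:

$$\rho_L(X,Y)=\big(1-e^{-2I(X;Y)}\big)^{1/2}.$$

### 2.3. Slicing Measures

Computations use finitely many slices, so we allow general slicing measures in the plane. A probability measure $\sigma$ on angles $\theta\in\mathbb R/2\pi\mathbb Z$ is *admissible* if it is invariant under $\theta\mapsto-\theta$ and

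$$\kappa:=\tfrac12\Big(\int\sin^2 2\theta\,d\sigma\Big)^{1/2}>0 .$$

The uniform measure is admissible, and so is an equally weighted pair $\pm\theta$ off the coordinate axes. For $X,Y\sim\mathcal N_1$ with any joint law, set

$$w(\theta)=W_2(X\cos\theta+Y\sin\theta,\ \mathcal N_1),\qquad D_\sigma(X,Y)=\Big(\int w^2\,d\sigma\Big)^{1/2}.$$

For uniform $\sigma$, $D_\sigma=\mathrm{SWD}_2$. If $(X,Y)$ is bivariate normal with correlation $\rho$, then $w(\theta)=|\sqrt{1+\rho\sin2\theta}-1|$. Hence $D_\sigma=G_\sigma(|\rho|)$, where

$$G_\sigma^2(\rho)=\int g(\rho\sin2\theta)\,d\sigma,\qquad g(z)=2-\sqrt{1+z}-\sqrt{1-z}=\sum_{k\ge1}b_kz^{2k}.\tag{1}$$

Here $b_k=2\big|\binom{1/2}{2k}\big|$, so $b_1=1/4$ and $0<b_k\le1/(4k)$. It follows that $G_\sigma(\rho)/\rho$ is nondecreasing and at least $\kappa$. Consequently,

$$G_\sigma(\rho)-G_\sigma(r)\ge\kappa(\rho-r),\qquad 0\le r\le\rho\le1.\tag{2}$$

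## 3. Sliced-Wasserstein Dependency and Mutual Information

We begin with the transport result on which the rest of the article is based.

**Theorem 1.** Let $\mathbf x,\mathbf y\sim\mathcal N_m$ have an arbitrary joint law, and put
$$\varphi=\arccos e^{-I(\mathbf x;\mathbf y)/m}\in[0,\pi/2].$$
For any $\alpha,\beta\ge0$ with $\alpha+\beta=\varphi$, there are $\mathbf x',\mathbf y'\sim\mathcal N_m$ on an extended probability space, independent of each other, such that

$$\mathbb E\langle\mathbf x,\mathbf x'\rangle\ge m\cos\alpha,\qquad\mathbb E\langle\mathbf y,\mathbf y'\rangle\ge m\cos\beta .$$

The endpoints $\alpha=0$ and $\beta=0$ follow from Bai, Wu, and Özgür (2020). The intermediate divisions lead to the answer to our question.

**Theorem 2 (Gaussian extremality).** Let $X,Y\sim\mathcal N_1$ have an arbitrary joint law.

1. For every admissible $\sigma$,
$$G_\sigma\big(|\mathrm{cor}(X,Y)|\big)\le D_\sigma(X,Y)\le G_\sigma\big(\rho_L(X,Y)\big).\tag{3}$$
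In particular,
$$\mathrm{SWC}_2^2(X,Y)\le\frac{\pi-\int_0^\pi\sqrt{1+\rho_L\sin2\theta}\,d\theta}{\pi-2\sqrt2}\le\rho_L^2 .$$
2. For uniform $\sigma$, each inequality in (3) is an equality if and only if $(X,Y)$ is jointly normal, possibly degenerate.
3. The unsliced distance satisfies
$$W_2^2\big((X,Y),\mathcal N_2\big)\le4-2\sqrt{2+2\sqrt{1-\rho_L^2}}\le I(X;Y).$$
The first inequality is an equality for jointly normal pairs.

The lower bound in (3) is elementary, and the substance lies in the upper bound.

**Remark 1.** Table 1 of Li, Yu, and Meng (2023) lists the bivariate normal values of four coefficients: those of Wiesel (2022), Mordant and Segers (2022), and Nies, Staudt, and Munk (2025), and the SWC. With $\rho$ read as $\rho_L$, all four entries are sharp upper bounds over all couplings of two standard normal variables. For the first entry, this is the known endpoint $\alpha=0$ of Theorem 1. For the other three, it follows from Theorem 2.

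The normal formula for the SWC is available at every order $p$. Its extremal property holds at only one order.

**Theorem 3.** Let $p\in[1,\infty)\setminus\{2\}$ and $0<\rho<1$. There are $X,Y\sim\mathcal N_1$ with $\rho_L(X,Y)<\rho$ whose $\mathrm{SWD}_p$ is strictly larger than that of the bivariate normal pair with correlation $\rho$.

The next theorem covers vectors and non-normal marginals. Write $H$ for relative entropy and $J$ for relative Fisher information. We say that $\mu$ satisfies $\mathrm{LSI}(\tau)$ if $H(\lambda|\mu)\le\frac{\tau^2}2J(\lambda|\mu)$ for all $\lambda$. For example, $N(0,\tau^2)$ does.

**Theorem 4.**

(i) If $\mathbf x\sim\mathcal N_{d_x}$, $\mathbf y\sim\mathcal N_{d_y}$ and $\bar d=d_x+d_y$, then for any joint law
$$\mathrm{SWD}_2^2(\mathbf x,\mathbf y)\le\frac{2}{\bar d(\bar d+2)}\,I(\mathbf x;\mathbf y).$$
The constant is optimal for every $d_x$ and $d_y$.

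(ii) If $X$ and $Y$ have log-concave densities on $\mathbb R$ satisfying $\mathrm{LSI}(\tau_1)$ and $\mathrm{LSI}(\tau_2)$, then for any joint law
$$\mathrm{SWD}_2(X,Y)\le\frac{\tau_1\tau_2}{\tau_1+\tau_2}\sqrt{I(X;Y)} .$$
The constant is optimal for normal marginals with variances $\tau_1^2$ and $\tau_2^2$.

Talagrand's inequality, followed by averaging over directions, gives the constant $2/\bar d$ in (i). Fixing both marginals thus gains a factor of exactly $\bar d+2$.

## 4. Feature Screening at the Shannon Limit

### 4.1. Screening with Normal Scores

Fix an admissible $\sigma$. For $X,Y$ with continuous distribution functions, let $X^*=\Phi^{-1}(F_X(X))$ and $Y^*=\Phi^{-1}(F_Y(Y))$, where $\Phi$ is the standard normal distribution function. We place their dependency on the correlation scale by defining

$$R(X,Y)=G_\sigma^{-1}\big(D_\sigma(X^*,Y^*)\big).$$

These transformations preserve mutual information. By Theorem 2, $R$ is well defined and

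$$|\mathrm{cor}(X^*,Y^*)|\le R(X,Y)\le\rho_L(X,Y).$$

For a Gaussian copula with parameter $\rho$, all three terms equal $|\rho|$. For every other copula and uniform $\sigma$, the bound $I\ge\mathcal I(R)$ strictly improves the normal-score bound $I\ge\mathcal I(\mathrm{cor}(X^*,Y^*))$ of Foster and Grassberger (2011).

**Remark 2.** If $X$ and $Y$ are dependent, then $w$, computed for $(X^*,Y^*)$, has only finitely many zeros. Indeed, the characteristic function of $(X^*,Y^*)$ minus that of $\mathcal N_2$ is entire. It has a nonzero homogeneous Taylor term, which must vanish at $(\cos\theta,\sin\theta)$ whenever $w(\theta)=0$. Thus $R>0$ for uniform $\sigma$, and almost surely for a single uniformly random pair $\pm\theta$. This is the argument of Cuesta-Albertos, Fraiman, and Ransford (2007).

We now define the sample version. For $\mathbf v\in\mathbb R^n$, let $\mathbf v^\uparrow$ be its increasing rearrangement and let $\|\mathbf v\|_n^2=n^{-1}\sum_i v_i^2$. For $\mathbf z\sim\mathcal N_n$, define the normal scores and their error by

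$$\mathbf a=\mathbb E\,\mathbf z^\uparrow,\qquad e_n^2=\mathbb E\|\mathbf z^\uparrow-\mathbf a\|_n^2=1-\|\mathbf a\|_n^2 .$$

The quantity $e_n^2$ is at most the mean squared $W_2$ distance between the empirical law of $\mathbf z$ and $\mathcal N_1$. Hence $e_n^2\le C\log\log n/n$ for $n\ge3$ (Bobkov and Ledoux 2019, Corollary 6.14). Throughout, $C$ denotes a universal constant that may change from line to line. Put

$$T(\mathbf u,\mathbf v)=\Big(\int\big\|(\mathbf u\cos\theta+\mathbf v\sin\theta)^\uparrow-\mathbf a\big\|_n^2\,d\sigma\Big)^{1/2}.$$

Given $n$ independent copies of $(X,Y)$, replace each coordinate by the entry of $\mathbf a$ with the same rank. Call the resulting vectors $\hat{\mathbf x}$ and $\hat{\mathbf y}$, and set

$$\widehat R(X,Y)=G_\sigma^{-1}\big(\min\{T(\hat{\mathbf x},\hat{\mathbf y}),\,G_\sigma(1)\}\big).$$

No sample splitting is needed, because every slice of the product law is $\mathcal N_1$.

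**Algorithm 1** Normal-score sliced-Wasserstein screening

> **Input:** $n$ independent copies of $(X_1,\dots,X_d,Y)$, an admissible $\sigma$, a level $\delta\in(0,1)$
>
> (i) Set $t_n=\{1-(\delta/d)^{2/n}\}^{1/2}+2e_n/\kappa$
>
> (ii) Compute $\widehat R(X_k,Y)$ for $k=1,\dots,d$
>
> **Output:** $\widehat{\mathcal A}=\{k:\widehat R(X_k,Y)>t_n\}$

If $\sigma$ has $L$ atoms and the scores are tabulated, the cost is $O(Ln\log(n)d)$. The results below apply to this finite $\sigma$ directly.

### 4.2. Theoretical Results

**Theorem 5 (Tail bounds).** Let $X,Y$ have continuous distribution functions, and let $n\ge3$.

(I) If $X$ and $Y$ are independent, then for all $r\in[0,1]$,
$$\Pr\big(\widehat R>r+2e_n/\kappa\big)\le(1-r^2)^{n/2}.$$

(II) For any joint law and all $u\ge2$,
$$\Pr\Big(\widehat R<R-C\kappa^{-1}\sqrt{u\log(n)/n}\Big)\le2e^{-u}.$$

**Remark 3.** Let $p_n$ be the $p$-value of the distribution-free test that rejects independence for large $\widehat R$. Theorem 5, with $u=2\log n$ and the Borel–Cantelli lemma, gives $\liminf(-n^{-1}\log p_n)\ge\mathcal I(R)$ almost surely. No test has an exponent larger than $I(X;Y)$ (Raghavachari 1970). The test therefore has Bahadur efficiency one at every Gaussian copula with $0<|\rho|<1$. The normal-score correlation test shares this optimality (Woodworth 1970), but it can miss nonmonotone dependence. For uniform $\sigma$, the present test is consistent against every alternative with continuous marginals.

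Let $\mathcal A=\{k:X_k\text{ and }Y\text{ are dependent}\}$ be the set of marginally active features, assumed nonempty. The features may depend on one another arbitrarily, and their law may change with $n$.

**Condition A.** The variables $X_1,\dots,X_d,Y$ have continuous distribution functions.

**Condition B.** $\min_{k\in\mathcal A}R(X_k,Y)\ge\rho_n$, where $\sup_n\rho_n<1$ and
$$\frac{n\rho_n^2}{\log(n)\log(2|\mathcal A|)}\to\infty .$$

Condition A involves no moments. Condition B allows both fixed and vanishing signals.

**Theorem 6 (Sharp screening threshold).** Fix $\epsilon\in(0,1)$.

(I) Under Condition A, Algorithm 1 satisfies $\Pr(\widehat{\mathcal A}\subset\mathcal A)\ge1-\delta$. If also Condition B holds, $\delta=1/n$, and $\log d\le(1-\epsilon)n\mathcal I(\rho_n)$, then
$$\Pr(\widehat{\mathcal A}=\mathcal A)\to1 .$$

(II) Let $(X_1,\dots,X_d,\xi)\sim\mathcal N_{d+1}$ and $Y=\rho_nX_k+(1-\rho_n^2)^{1/2}\xi$, with $k$ unknown and $\rho_n$ as in Condition B. If $\log d\ge(1+\epsilon)n\mathcal I(\rho_n)$, then every selection rule $\widetilde{\mathcal A}$ satisfies
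$$\frac1d\sum_{k=1}^d{\Pr}_k\big(k\in\widetilde{\mathcal A},\ |\widetilde{\mathcal A}|\le n\big)\to0 .$$

Part (I) implies sure screening and, with probability tending to one, that all active features rank ahead of the others. Part (II) is the classical strong converse of channel coding (Wolfowitz 1957), written for screening. Together they show that a model-free method with as few as two slices handles the same exponential number of features as the best method that knows the Gaussian linear model.

## 5. Conclusion

For standard normal marginals, the bivariate normal law produces the most sliced-Wasserstein dependency of order two for its mutual information. This fact gives the null tail exponent of the normal-score statistic and makes the associated screening threshold optimal. Two problems remain open. For vectors, we have the optimal linear bound but not the full extremal curve, and our screening theorem covers a univariate continuous response. For $p\ne2$, we have not identified the extremal laws.

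## Appendix: Proofs

We abbreviate $c=\cos\theta$ and $s=\sin\theta$.

### A.1. A Conditional Flow

We adapt the semigroup argument of Otto and Villani (2000). Let $\mu$ have a log-concave density on $\mathbb R^m$ and satisfy $\mathrm{LSI}(\tau)$. Its Langevin semigroup, reflected at the boundary of the support, preserves $\mu$. For $\mu=\mathcal N_m$, it sends $\mathbf x$ to $e^{-t}\mathbf x+(1-e^{-2t})^{1/2}\mathbf z$, with an independent $\mathbf z\sim\mathcal N_m$.

Let $\lambda_t$ be the evolution of a law $\lambda$ with finite second moment. We use the following standard facts (Ambrosio, Gigli, and Savaré 2008, Theorem 4.0.4 and Section 11.2). For $0<t<t'<\infty$,

$$H(\lambda_t|\mu)\le\frac{W_2^2(\lambda,\mu)}{2t},\qquad H(\lambda_t|\mu)-H(\lambda_{t'}|\mu)=\int_t^{t'}J(\lambda_r|\mu)\,dr,$$

and for $0\le t<t'<\infty$,

$$W_2(\lambda_t,\lambda_{t'})\le\int_t^{t'}J(\lambda_r|\mu)^{1/2}\,dr .$$

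Also, $W_2^2(\lambda,\mu)\le2\tau^2H(\lambda|\mu)$ (Otto and Villani 2000).

Now let $\mathbf x\sim\mu$, and let $\lambda^{\mathbf y}$ be its conditional law given $\mathbf y$. With $\lambda^{\mathbf y}_\infty=\mu$, define

$$I_t=\mathbb E H(\lambda_t^{\mathbf y}|\mu),\qquad J_t=\mathbb E J(\lambda_t^{\mathbf y}|\mu),\qquad\Delta^2(t,t')=\mathbb E W_2^2(\lambda_t^{\mathbf y},\lambda_{t'}^{\mathbf y}).$$

Optimal couplings can be selected measurably (Villani 2009, Corollary 5.22). Hence there is $\mathbf x_t$ with conditional law $\lambda_t^{\mathbf y}$ and $\mathbb E\|\mathbf x-\mathbf x_t\|^2=\Delta^2(0,t)$. Since the semigroup preserves $\mu$, we have $\mathbf x_t\sim\mu$ and $I(\mathbf x_t;\mathbf y)=I_t$.

The facts above show that $I_t<\infty$ for $t>0$, and that $I_t$ and $\Delta(t,\infty)$ tend to zero as $t\to\infty$. Data processing and lower semicontinuity give $I_t\to I_0$ as $t\downarrow0$. Thus $I_t$ takes every value in $[0,I_0]$. By Fubini's theorem and Minkowski's inequality,

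$$\frac{dI_t}{dt}=-J_t\ \text{ a.e.},\qquad\Delta(t,t')\le\int_t^{t'}\sqrt{J_r}\,dr\quad(0\le t<t'\le\infty),\tag{4}$$

and $I_t$ is locally absolutely continuous on $(0,\infty)$. Once $I_t=0$, the flow is stationary and $J_t=0$. Such times can be omitted from the integrals below.

### A.2. Proof of Theorem 1

Take $\mu=\mathcal N_m$ and put $\varphi_t=\arccos e^{-I_t/m}$. Let $F$ and $h$ denote the ordinary Fisher information and the differential entropy. Stam's inequality states that

$$F(\lambda)\ge2\pi e\,m\,e^{-2h(\lambda)/m},$$

with equality only for normal laws (Stam 1959; Carlen 1991). We have
$$J(\lambda|\mathcal N_m)=F(\lambda)-2m+\int\|x\|^2d\lambda,\qquad \mathbb Eh(\lambda_t^{\mathbf y})=\tfrac m2\log(2\pi e)-I_t .$$
Since $\mathbb E\|\mathbf x_t\|^2=m$, Stam's and Jensen's inequalities give

$$J_t=\mathbb EF(\lambda_t^{\mathbf y})-m\ge m\big(e^{2I_t/m}-1\big)=m\tan^2\varphi_t.\tag{5}$$

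By (4), $-d\varphi_t/dt=(J_t/m)\cot\varphi_t$. Therefore

$$\int_t^{t'}\sqrt{J_r/m}\,dr\le\int_t^{t'}(J_r/m)\cot\varphi_r\,dr=\varphi_t-\varphi_{t'}.\tag{6}$$

Every $\mathbf x_t$ has $L^2$ norm $\sqrt m$. Thus
$$A(t,t')=2\arcsin\frac{\Delta(t,t')}{2\sqrt m}$$
is the smallest angle in $L^2$ between vectors with conditional laws $\lambda_t^{\mathbf y}$ and $\lambda_{t'}^{\mathbf y}$. By gluing conditional couplings, $A$ satisfies the triangle inequality.

The integral in (6) is finite, so $[0,t]$ can be partitioned into intervals on which it is arbitrarily small. Apply (4) on each interval and use $2\arcsin(x/2)=x+o(x)$. This gives

$$A(0,t)\le\int_0^t\sqrt{J_r/m}\,dr\le\varphi-\varphi_t.\tag{7}$$

Choose $t\in[0,\infty]$ with $\varphi_t=\beta$, and set $\mathbf x'=\mathbf x_t$. By (7), $\mathbb E\langle\mathbf x,\mathbf x'\rangle\ge m\cos\alpha$.

The pair $(\mathbf y,\mathbf x')$ has standard normal marginals and $\arccos e^{-I(\mathbf y;\mathbf x')/m}=\beta$. Run the flow on $\mathbf y$, conditionally on $\mathbf x'$, until time $\infty$. The resulting $\mathbf y'\sim\mathcal N_m$ is independent of $\mathbf x'$, and (7) gives $\mathbb E\langle\mathbf y,\mathbf y'\rangle\ge m\cos\beta$. ∎

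### A.3. An Inequality for Reflected Slices

**Lemma 1.** In the setting of Theorem 1, for every $\theta$,

$$\frac1{2m}\sum_\pm W_2^2(c\,\mathbf x\pm s\,\mathbf y,\ \mathcal N_m)\le g(\sin\varphi\,\sin2\theta).\tag{8}$$

*Proof.* By symmetry, assume $c,s\ge0$. Take $\mathbf x',\mathbf y'$ from Theorem 1, and take $c',s'\ge0$ with $c'^2+s'^2=1$. Both vectors $c'\mathbf x'\pm s'\mathbf y'$ have law $\mathcal N_m$. Couple them with $c\mathbf x\pm s\mathbf y$. The cross terms cancel when we average over the sign, so the left side of (8) is at most

$$\frac{\mathbb E\|c\mathbf x-c'\mathbf x'\|^2+\mathbb E\|s\mathbf y-s'\mathbf y'\|^2}m\le2-2(cc'\cos\alpha+ss'\cos\beta).\tag{9}$$

The best choice of $(c',s')$ turns the right side into $2-2(c^2\cos^2\alpha+s^2\cos^2\beta)^{1/2}$. Put $\zeta=c^2+s^2e^{2i\varphi}$ and $z=\sin\varphi\sin2\theta$. Then

$$c^2\cos^2\alpha+s^2\cos^2\beta=\frac{1+\mathrm{Re}(e^{-2i\alpha}\zeta)}2,\qquad|\zeta|^2=1-z^2 .$$

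Since $\arg\zeta\in[0,2\varphi]$, we may choose $2\alpha=\arg\zeta$. If $\zeta=0$, any $\alpha$ will do. The bound becomes $2-(2+2\sqrt{1-z^2})^{1/2}=g(z)$. ∎

### A.4. Proof of Theorem 2

*Part 1.* For $m=1$, we have $\sin\varphi=\rho_L$. Integrating (8) against the symmetric measure $\sigma$ gives the upper bound in (3). The triangle inequality in $L^2$ gives
$$w(\theta)\ge\big|\,\|cX+sY\|_{L^2}-1\big|=\big|\sqrt{1+\mathrm{cor}(X,Y)\sin2\theta}-1\big|,\tag{10}$$
which proves the lower bound. For uniform $\sigma$, we have $\mathrm{SWC}_2=D_\sigma/G_\sigma(1)$ and $G_\sigma(\rho)\le\rho\,G_\sigma(1)$. This gives the bounds on $\mathrm{SWC}_2$.

*Part 2.* Jointly normal pairs give equality on both sides. If the lower bound is an equality, then by continuity (10) is an equality for all $\theta$. Every $cX+sY$ is then a multiple of a standard normal variable, so $(X,Y)$ is jointly normal.

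Suppose the upper bound is an equality. By continuity, (8) is an equality for all $\theta$. The case $\varphi=0$ is independence.

Let $0<\varphi<\pi/2$, and take $\theta=\pi/4$, so that $\alpha=\beta=\varphi/2$ and $c'=s'=2^{-1/2}$. Equality in (9) forces $\mathbb E XX'=\cos\alpha$. Hence (7) is an equality for some $t>0$. By (6), inequality (5) is then an equality at some positive time.

At that time, the equality cases of Stam's and Jensen's inequalities show that the conditional law is almost surely normal, with a nonrandom variance. Dividing characteristic functions by that of the added noise gives
$$X\mid Y\sim N(f_1(Y),v)$$
for a function $f_1$ and a constant $v$. Necessarily $v=e^{-2I(X;Y)}\in(0,1)$. Exchanging the variables gives $Y\mid X\sim N(f_2(X),v)$.

Equating the two expressions for the joint density shows that $xf_1(y)-yf_2(x)$ is almost everywhere a function of $x$ plus a function of $y$. Its mixed differences therefore vanish:
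$$(x-x_0)\{f_1(y)-f_1(y_0)\}=(y-y_0)\{f_2(x)-f_2(x_0)\}$$
for almost all $(x,y,x_0,y_0)$. Thus $f_1$ is affine, and $(X,Y)$ is jointly normal.

Finally, let $\varphi=\pi/2$ and $c>s>0$. The right side of (8) is $2-2c$. This is also the average cost of coupling $cX\pm sY$ with $X$. Both couplings are therefore optimal, and hence monotone. For an independent copy $(\bar X,\bar Y)$, it follows that $s|Y-\bar Y|\le c|X-\bar X|$ almost surely.

Letting $c/s\downarrow1$ and comparing second moments gives $(Y-\bar Y)^2=(X-\bar X)^2$ almost surely. Conditioning on $(X,Y)$ yields $Y^2=X^2$, and hence $Y\bar Y=X\bar X$. Multiplying by $X\bar X$ and taking expectations gives $(\mathbb EXY)^2=1$. So $Y=X$ or $Y=-X$.

*Part 3.* Theorem 1 with $\alpha=\beta=\varphi/2$ gives
$$W_2^2\big((X,Y),\mathcal N_2\big)\le4-4\cos(\varphi/2)=2g(\rho_L),$$
which is the stated expression. Since $b_k\le1/(4k)$, we have $2g(\rho_L)\le\mathcal I(\rho_L)=I(X;Y)$. A normal pair has covariance eigenvalues $1\pm\rho$, so its squared distance is $\sum_\pm(\sqrt{1\pm\rho}-1)^2=2g(\rho)$. ∎

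### A.5. Proof of Theorem 3

Let $\sigma$ be uniform, and let $m_p$ be the $L^p$ norm of a standard normal variable. For any coupling of $X,Y\sim\mathcal N_1$, the triangle inequality gives

$$\mathrm{SWD}_p^p(X,Y)\ge K:=\int\big|\,\|cX+sY\|_{L^p}-m_p\big|^p\,d\sigma .$$

Equality holds for the normal density $f_\rho$ with correlation $\rho$.

Let $k$ be bounded, supported on $[-1,1]^2$, and odd in each variable. For small $\varepsilon$, the function $f_\rho+\varepsilon k$ is a density with standard normal marginals. At $\varepsilon=0$, dominated convergence gives

$$\frac{dI}{d\varepsilon}=\frac{4\rho}{1-\rho^2}\int_{[0,1]^2}xy\,k(x,y)\,dx\,dy,\qquad\frac{dK}{d\varepsilon}=2\int_{[0,1]^2}\psi(x,y)\,k(x,y)\,dx\,dy,$$

where

$$\psi(x,y)=\int\mathrm{sign}(\sin2\theta)\,\big|1-(1+\rho\sin2\theta)^{-1/2}\big|^{p-1}\big(|cx+sy|^p-|cx-sy|^p\big)\,d\sigma .$$

This includes $p=1$, because $\sin2\theta\ne0$ almost everywhere.

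Since $|c\pm s|^2=1\pm\sin2\theta$, we have $\psi(1,1)>0$. Also, $\psi$ is continuous and homogeneous of degree $p\ne2$. It is therefore linearly independent of $xy$ on $[0,1]^2$. We can thus choose $k$ on that square, as a linear combination of $\psi$ and $xy$, so that $dI/d\varepsilon<0<dK/d\varepsilon$. Any sufficiently small $\varepsilon>0$ gives the required pair. ∎

### A.6. Proof of Theorem 4

(i) From $b_k\le1/(4k)$ and $|2cs|\le1$, we obtain
$$g(2cs\rho)\le c^2s^2\sum_{k\ge1}\rho^{2k}/k=2c^2s^2\mathcal I(\rho).$$
Write a uniform direction in $\mathbb R^{\bar d}$ as $(c\boldsymbol u,s\boldsymbol v)$. Here $\boldsymbol u$ and $\boldsymbol v$ are uniform unit vectors, and $\boldsymbol u$, $\boldsymbol v$, $(c,s)$ are independent. Since $\boldsymbol v$ is symmetric, Lemma 1 applied to $\langle\boldsymbol u,\mathbf x\rangle$ and $\langle\boldsymbol v,\mathbf y\rangle$ gives

$$\mathrm{SWD}_2^2(\mathbf x,\mathbf y)\le2\,\mathbb E(c^2s^2)\ \mathbb E_{\boldsymbol u,\boldsymbol v}\,I\big(\langle\boldsymbol u,\mathbf x\rangle;\langle\boldsymbol v,\mathbf y\rangle\big).$$

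The last factor is the sliced mutual information of Goldfeld and Greenewald (2021). In any orthonormal bases, the coordinates of $\mathbf x$ are independent, as are those of $\mathbf y$. The chain rule then gives
$$\sum_{i,j}I(x_i;y_j)\le\sum_jI(\mathbf x;y_j)\le I(\mathbf x;\mathbf y).$$
Averaging over bases bounds the sliced mutual information by $I(\mathbf x;\mathbf y)/(d_xd_y)$. Since $\mathbb E(c^2s^2)=d_xd_y/\{\bar d(\bar d+2)\}$, the inequality follows.

For sharpness, let $(x_1,y_1)$ be normal with correlation $\rho\to0$, and let all other coordinates be independent. Then $\mathrm{SWD}_2^2\sim\rho^2/\{\bar d(\bar d+2)\}$ and $I\sim\rho^2/2$.

(ii) Assume $I=I(X;Y)<\infty$, and run the flow of Section A.1 on $X$. The logarithmic Sobolev inequality gives $J_t\ge2I_t/\tau_1^2$. By (4),
$$\Delta(0,t)\le\int_0^t\frac{\tau_1J_r}{\sqrt{2I_r}}\,dr=\sqrt2\,\tau_1\big(\sqrt I-\sqrt{I_t}\big).$$
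For $q\in[0,1]$, stop when $I_t=(1-q)^2I$. Then run the flow on $Y$, conditionally on the new variable, until time $\infty$. This gives independent $X',Y'$ with the original marginals and
$$\mathbb E(X-X')^2\le2\tau_1^2q^2I,\qquad\mathbb E(Y-Y')^2\le2\tau_2^2(1-q)^2I .$$

Couple $cX\pm sY$ with $cX'\pm sY'$. The average of the two costs is at most $2I\{c^2\tau_1^2q^2+s^2\tau_2^2(1-q)^2\}$. Minimizing over $q$ separately for each $\theta$ gives

$$\mathrm{SWD}_2^2\le\frac{I}{\pi}\int_0^{2\pi}\frac{\tau_1^2\tau_2^2c^2s^2}{\tau_1^2c^2+\tau_2^2s^2}\,d\theta=\frac{\tau_1^2\tau_2^2}{(\tau_1+\tau_2)^2}\,I .$$

For a normal pair with correlation $\rho\to0$, the squared distance on slice $\theta$ is $\rho^2+o(\rho^2)$ times the integrand, uniformly in $\theta$. Since $I\sim\rho^2/2$, the constant is optimal. ∎

### A.7. Proof of Theorem 5

Ranks are almost surely unchanged by the normal transformation, so assume $X,Y\sim\mathcal N_1$. Let $\mathbf x,\mathbf y\in\mathbb R^n$ be the samples, and put $\widehat T=T(\hat{\mathbf x},\hat{\mathbf y})$. Note that $\|\mathbf x-\hat{\mathbf x}\|_n=\|\mathbf x^\uparrow-\mathbf a\|_n$.

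Sorting is 1-Lipschitz for $\|\cdot\|_n$, and $\int cs\,d\sigma=0$. With $\omega=\int c^2d\sigma$, it follows that

$$|\widehat T-T(\mathbf x,\mathbf y)|^2\le\omega\|\mathbf x^\uparrow-\mathbf a\|_n^2+(1-\omega)\|\mathbf y^\uparrow-\mathbf a\|_n^2.\tag{11}$$

(I) We use the conditioning method of Marton (1996). The key point is that conditioning on a rank event preserves both marginals.

By (2), it suffices to bound the probability of $B=\{\widehat T>G_\sigma(r)+2e_n\}$. Suppose that $\Pr(B)>(1-r^2)^{n/2}$, and put $Q=\Pr(\cdot\mid B)$.

The event $B$ depends only on the permutation that matches the ranks of $\mathbf x$ to those of $\mathbf y$. This permutation is uniform given $\mathbf x$, and also uniform given $\mathbf y$. Hence $\mathbf x\sim\mathcal N_n$ and $\mathbf y\sim\mathcal N_n$ under $Q$, and
$$I_Q(\mathbf x;\mathbf y)=H(Q|\mathcal N_{2n})=-\log\Pr(B).$$
Lemma 1 applies under $Q$, with $m=n$ and $\sin^2\varphi=1-\Pr(B)^{2/n}\le r^2$.

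For each $\theta$, couple the $Q$-law of $c\mathbf x+s\mathbf y$ optimally with $\mathcal N_n$. Since sorting is 1-Lipschitz,
$$\big(\mathbb E_Q\|(c\mathbf x+s\mathbf y)^\uparrow-\mathbf a\|_n^2\big)^{1/2}\le n^{-1/2}W_2(c\mathbf x+s\mathbf y,\mathcal N_n)+e_n .$$
Take $L^2(\sigma)$ norms and use (8). This gives $\{\mathbb E_QT^2(\mathbf x,\mathbf y)\}^{1/2}\le G_\sigma(r)+e_n$.

The right side of (11) has $Q$-mean $e_n^2$. Therefore $(\mathbb E_Q\widehat T^2)^{1/2}\le G_\sigma(r)+2e_n$, which contradicts $Q(B)=1$.

(II) Write $D=D_\sigma(X,Y)$. By (2), it suffices to show that $\widehat T\ge D-C\sqrt{u\log(n)/n}$ with probability at least $1-2e^{-u}$. We may assume $D^2\ge1/n$.

Let $U_i^\theta=cx_i+sy_i$, with distribution function $F_\theta$. Take uniform variables $\upsilon_i$ on $(0,1)$, independent of each other and of the data, and set
$$z_i^\theta=\Phi^{-1}\big\{(1-\upsilon_i)F_\theta(U_i^\theta-)+\upsilon_iF_\theta(U_i^\theta)\big\}.$$
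Then $\mathbf z^\theta\sim\mathcal N_n$, and each $(U_i^\theta,z_i^\theta)$ is a monotone coupling. In particular, a single permutation sorts both $\mathbf U^\theta$ and $\mathbf z^\theta$. The variables $V_i=\int(U_i^\theta-z_i^\theta)^2d\sigma$ are independent and identically distributed, with mean $D^2$. Write $\bar V$ for their average. The triangle inequality and (11) give

$$\widehat T\ge\bar V^{1/2}-S,\qquad S=\Big(\int\|(\mathbf z^\theta)^\uparrow-\mathbf a\|_n^2\,d\sigma\Big)^{1/2}+\|\mathbf x^\uparrow-\mathbf a\|_n+\|\mathbf y^\uparrow-\mathbf a\|_n .$$

The map $\mathbf z\mapsto\|\mathbf z^\uparrow-\mathbf a\|_n$ is $n^{-1/2}$-Lipschitz, and its mean under $\mathcal N_n$ is at most $e_n$. Gaussian concentration bounds its $L^u$ norm by $e_n+C\sqrt{u/n}$. Minkowski's and Markov's inequalities then give $S\le C\sqrt{u\log(n)/n}$ with probability at least $1-e^{-u}$.

Because the marginals are normal, $\|V_1\|_{L^q}\le Cq$ for all $q\ge1$. Hölder's inequality with $q=\log n$, together with $D^2\ge1/n$, gives
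$$\mathbb EV_1^2\le(\mathbb EV_1)^{1-1/q}\,(\mathbb EV_1^{q+1})^{1/q}\le CD^2\log n .$$
Since $V_1\ge0$, we have $\mathbb Ee^{-t(V_1-D^2)}\le e^{t^2\mathbb EV_1^2/2}$ for $t\ge0$. Chernoff's bound yields $\bar V\ge D^2-CD\sqrt{u\log(n)/n}$ with probability at least $1-e^{-u}$. On that event, $\bar V^{1/2}\ge D-C\sqrt{u\log(n)/n}$. Combining the two estimates completes the proof. ∎

### A.8. Proof of Theorem 6

(I) By Theorem 5(I), each $k\notin\mathcal A$ is selected with probability at most $\delta/d$. This proves the first assertion.

Since $\mathcal I(\rho)\ge\rho^2/2$, Condition B gives $\log n=o(n\mathcal I(\rho_n))$ and $e_n=o(\rho_n)$. Thus, for large $n$,
$$(\delta/d)^{2/n}\ge(1-\rho_n^2)^{1-\epsilon/2}.$$
The function $\{1-(1-\rho^2)^{1-\epsilon/2}\}/\rho^2$ extends continuously to $[0,\sup_n\rho_n]$ and is smaller than one there. Hence $t_n\le(1-\eta)\rho_n$ for a fixed $\eta>0$ and all large $n$.

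In Theorem 5(II), choose $u$ so that the deviation equals $\eta\rho_n/2$. Then $u$ is a constant multiple of $n\rho_n^2/\log n$, so $u/\log(2|\mathcal A|)\to\infty$. The probability of missing an active feature is at most $2|\mathcal A|e^{-u}\to0$.

(II) Let $Q$ be the law of the data when $(X_1,\dots,X_d,Y)\sim\mathcal N_{d+1}$, and put $L_k=d{\Pr}_k/dQ$. Under $\Pr_k$,
$$\log L_k=n\mathcal I(\rho_n)+\frac12\sum_{i=1}^n(Y_i^2-\xi_i^2),$$
which has mean $n\mathcal I(\rho_n)$ and variance $n\rho_n^2$.

Let $\ell=\exp\{(1+\epsilon/2)n\mathcal I(\rho_n)\}$ and $E_k=\{k\in\widetilde{\mathcal A},\ |\widetilde{\mathcal A}|\le n\}$. Then $\Pr_k(E_k)\le\Pr_k(L_k>\ell)+\ell\,Q(E_k)$, and $\sum_kQ(E_k)\le n$. By Chebyshev's inequality,

$$\frac1d\sum_k{\Pr}_k(E_k)\le\frac{16}{\epsilon^2n\rho_n^2}+n\,e^{-\epsilon n\mathcal I(\rho_n)/2}\to0 .\qquad∎$$
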